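# On Tuning Nearest Neighbor Classifiers over Feature Transformations: A Doubly Exponential Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

A k-Nearest Neighbors (kNN) classifier is often run on $d$-dimensional features on which a simple head already predicts well. Rimanic, Renggli, Li and Zhang bounded its excess risk by two terms that vanish with the sample size $n$, and a third that depends on the squared loss $\varepsilon^2$ of the head. Stone's lemma makes the third term linear in $\varepsilon$, with a coefficient exponential in $d$. These bounds fix $k$ before the distribution, whereas in practice $k$ is tuned.

We determine how much tuning can gain. With the best $k$ for each distribution, the worst-case third term has order $\varepsilon\sqrt{d+\kappa_d/\ln n}$ for small $\varepsilon$, up to polynomial factors multiplying the strict kissing number $\kappa_d=e^{\Theta(d)}$. Tuning therefore reduces the exponential coefficient to exactly $\Theta(\sqrt d)$, but only after a number of samples *doubly exponential* in $d$. For $n\le\exp(e^{cd})$ we also construct a noiseless problem on which a linear head has exponentially small error, while a constant fraction of test points is misclassified for all $k$ simultaneously.

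## 1 Introduction

Pre-trained feature transformations are commonly evaluated either by fitting a simple head to the features or by running kNN on them. Rimanic, Renggli, Li and Zhang [15] related the two. Let $f$ be a transformation into $\mathbb R^d$, let $g$ be an $L_g$-Lipschitz head, and let $\mathcal L_{g,X}(f)$ be the mean squared distance between $g\circ f$ and the posterior. Their bound on the excess risk of kNN over $f$ is

$$\mathcal O\Big(k^{-1/2}+L_g\,(k/n)^{1/d}+\mathcal L_{g,X}(f)^{1/4}\Big).\tag{1.1}$$

They also report that the best $k$ varies widely between transformations of the same dataset. In (1.1), however, the last term is unaffected by both $k$ and $n$. This raises our question: *if $k$ is chosen optimally for the transformation at hand, how small can the last term be made?*

**Challenges.** The head's errors may sit on *hubs*, points of small total mass that are neighbors of many others. Defeating one prescribed $k$ takes a single hub of the right mass, but a larger $k$ dilutes that hub. A lower bound for tuned kNN must defeat every $k$ between $1$ and $n$ with one distribution. An upper bound faces the opposite difficulty. It must show that a small set cannot be a large hub at most scales, without assuming a density or any other regularity of the features.

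**Summary of Results and Contributions.** Write $\mathcal L_{g,X}(f)=\varepsilon^2$. We show that the best possible last term is

$$\varepsilon\,\sqrt{\,d+d^{\pm\mathcal O(1)}\,\frac{\kappa_d}{\ln n}\,}\,,$$

up to an absolute constant, when $\varepsilon$ is small. Each summand has its own construction. Points spread geometrically along $d+1$ rays force the summand $d$ at every sample size. Nested kissing configurations force the second summand. The matching upper bound rests on a new inequality for arbitrary finite subsets of $\mathbb R^d$, a version of Stone's lemma averaged over $k$. A third construction shows that the doubly exponential barrier persists for linear heads and noiseless labels, even if $k$ depends on the labels and on the test point.

## 2 Related Work

Stone's lemma [16] bounds how often a point can serve as a neighbor. Together with the standard rate analysis [6, Chapter 6], it allows the last term of (1.1) to be replaced by $e^{\mathcal O(d)}\varepsilon$. The role of the kissing number at a single scale is known: it bounds the overlap of nearest neighbor balls [10], and Aldaz [1] identified it, in its strict form, as the optimal uniform $L^1$ bound for ball averages. Györfi, Pestov, Walk and Weiss [7] control kNN through norms of a neighbor-selection density, which in $\mathbb R^d$ they bound by a cone-covering number. Our passage from in-degrees to risk follows the same principle. Distribution-dependent bounds for a given $k$ appear in [4], and hubs are studied in [14]. To our knowledge, it was not known that tuning $k$ reduces the exponential constant, nor that doing so takes doubly exponentially many samples.

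Our tree examples descend from Preiss's construction [12] of atoms that dominate balls around a Cantor set. Such measures make kNN inconsistent in infinite-dimensional spaces [3, 11], where a set can even be nearly invisible at all small radii [13]. We need a quantitative version in a fixed dimension, and for this we borrow the cyclic reuse of coordinates from Assouad's embedding [2]. The closest precedent for our upper bound is Hochman's theorem [8, Theorem 14] that mass cannot concentrate on the boundaries of many nested balls. We take from it the idea of descending through intersections of spheres. That theorem assumes widely separated ranges of radii, which kNN balls need not have, and it does not give the linear dependence on $\kappa_d$ that we need.

## 3 Preliminaries

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$, with posterior $\eta(X)=\mathbb P(Y=1\mid X)$ and Bayes error $R_X^*$. A transformation $f$ maps $\mathcal X$ into the Euclidean unit ball of $\mathbb R^d$, where $d\ge2$. A head $g$ is an $L_g$-Lipschitz real function on that ball, with loss

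$$\mathcal L_{g,X}(f)=\mathbb E\big(g(f(X))-\eta(X)\big)^2 .$$

Given $n\ge2$ independent training examples, kNN over $f$ predicts $1$ when more than half of the $k$ nearest neighbors have label $1$. We write $\mathcal E_{n,k}$ for its expected error minus $R_X^*$. As in [6], we assume that distance ties have probability zero. Appending a small independent uniform coordinate to the features enforces this at the cost of one dimension.

The *worst-case excess risk of tuned kNN* is

$$W(n,d,\varepsilon)=\sup\ \min_{1\le k\le n}\mathcal E_{n,k},$$

where the supremum is over all distributions, transformations and heads with $L_g\le10$ and $\mathcal L_{g,X}(f)\le\varepsilon^2$.

The *strict kissing number* $\kappa=\kappa_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise distances greater than $1$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The signed basis vectors and standard volume estimates give $\max\{2d,e^{cd}\}\le\kappa\le3^d$.

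## 4 Impact of Tuning on kNN Convergence

This section states the results and their ingredients. The ingredients are proved, in the same order, in Appendix A.

**Overview of Results.** Our main theorem bounds $W$ from both sides.

**Theorem 4.1.** *For all $d\ge2$, $n\ge2$ and $\varepsilon>0$,*

$$W(n,d,\varepsilon)\ \ge\ c\min\{1,\varepsilon\sqrt d\}+\frac cd\min\Big\{1,\ \varepsilon\sqrt{\frac{\kappa_d}{\ln n}}\Big\},$$

$$W(n,d,\varepsilon)\ \le\ C\varepsilon\sqrt{d+\frac{d^5\kappa_d}{\ln n}}+Cn^{-1/(4d)}.$$

With a smaller exponential in place of $\kappa_d$, a much stronger failure occurs.

**Theorem 4.2.** *For all sufficiently large $d$ and all $2\le n\le\exp(e^{cd})$, there is a labeled distribution on the unit ball of $\mathbb R^d$ with the following properties.*

1. *Its Bayes error is zero.*
2. *An affine head $g$ with $L_g=5$ satisfies $\mathcal L_{g,X}(\mathrm{id})=\mathbb P(g(X)\ne Y)\le e^{-cd}$.*
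3. *With probability at least $1/12$ over the sample and the test point, kNN misclassifies the test point for every $k\in\{1,\dots,n\}$. On the same event, so does every weighted vote whose weights are nonnegative and nonincreasing in the distance.*

**Implications.** Theorem 4.2 covers cross-validation, locally adaptive choices of $k$, and nonincreasing radial kernels with any bandwidth. It also shows that the constant in (1.1) must be exponential in $d$, whichever positive exponent replaces $1/4$. Indeed, for $n=\lfloor\exp(e^{cd})\rfloor$ and $k=\lceil\sqrt n\rceil$, all three terms are exponentially small. Theorem 4.1 identifies what tuning eventually achieves, and when.

**Corollary 4.3.**

*(a) As $n\to\infty$, the lower and upper limits of $W(n,d,\varepsilon)$ are both $\Theta(\min\{1,\varepsilon\sqrt d\})$, with absolute constants.*

*(b) Let $n_d$ be the least integer such that $W(n,d,d^{-3})\le d^{-2}$ for all $n\ge n_d$. Then, as $d\to\infty$,*
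$$\ln\ln n_d=\ln\kappa_d+\mathcal O(\ln d).$$

For comparison, the first two terms of (1.1) can be brought below $d^{-2}$ with $e^{\mathcal O(d\ln d)}$ samples.

### 4.1 Hubs at Every Scale

All three lower bounds use the following notion.

**Definition 4.4.** A *configuration* is a distribution on the unit ball whose points are divided into an *anchor*, *hubs* and *clean* points, together with a $10$-Lipschitz function $g_0$ that equals $0$ on the anchor and $1$ on the hubs and clean points. A test point is *outvoted at $k$* if it is clean and at most $k/2$ of its $k$ nearest training points are clean.

**Lemma 4.5.** *Suppose that a configuration has hub mass at most $\delta$, and that for each $k\le n$ the test point is outvoted at $k$ with probability at least $p$. Then $W(n,d,\varepsilon)\ge\frac p2\min\{1,\varepsilon/\sqrt\delta\}$.*

In the first configuration, points accumulate at one location so quickly that balls act like halfspaces. One hub direction then serves $d$ clean directions at all scales.

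**Lemma 4.6.** *For all $n$ and $d$, the hypothesis of Lemma 4.5 can be met with $\delta=1/d$ and $p=c$.*

In the second configuration each hub serves $\kappa$ clusters, but each scale needs its own hubs.

**Lemma 4.7.** *Let $T=\lceil\log_2n\rceil$. If $T\le\kappa/16$, the hypothesis of Lemma 4.5 can be met with $\delta=T/\kappa$ and $p=c/d$.*

Theorem 4.2 uses a tree whose scales shrink slowly. A growing ball then reaches the next, heavier hub before it has collected enough clean points to dilute the previous one.

### 4.2 Stone's Lemma on Average over $k$

Let $P\subset\mathbb R^d$ be any set of $N$ points without distance ties. Put

$$\Lambda=8\cdot6^d,\qquad K=(5\Lambda)^d,\qquad m_j=m_0K^j\quad(0\le j\le J),$$

where $m_0\ge2$ is an integer and $m_J\le N$. For $x\in P$, let $B_j(x)$ be the smallest closed ball centered at $x$ that contains $m_j$ points of $P$, counting $x$. We call $j$ its *level* and denote its radius by $r_j(x)$. The normalized in-degree

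$$I_j(y)=\frac1{m_j}\,\#\{x\in P: y\in B_j(x)\}$$

has mean $1$ over $P$. Norms and inner products of functions on $P$ refer to the uniform probability measure.

For $j\ge1$, call $B_j(x)$ *stalled* if $r_j(x)<2r_{j-1}(x)$, and *growing* otherwise. Stalled balls can create only mild hubs.

**Lemma 4.8.** *Every point of $P$ lies in at most $9d\,m_j$ stalled balls of level $j$.*

Growing balls can create large hubs, but they rarely separate points that are neighbors at a lower level. An *$i$-pair* is a pair $(y,z)$ with $z\in P$ and $y\in P\cap B_i(z)$. A ball *cuts* this pair if it contains $y$ but not $z$.

**Lemma 4.9.** *For every $1\le i\le J$,*

$$\sum_{j=i+1}^{J}\ \sum_{\substack{B\text{ growing,}\\ \text{of level }j}}\frac{\#\{i\text{-pairs cut by }B\}}{m_j}\ \le\ Cd^2\kappa\,(d+\ln J)\,Nm_i .$$

The trivial bound here is $\kappa JNm_i$. Replacing $J$ by $\ln J$ shows that different levels seldom share their large hubs, which gives the following inequality.

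**Theorem 4.10.** *For every $P$ and $J\ge1$ as above,*

$$\Big\|\frac1J\sum_{j=1}^JI_j\Big\|_2^2\ \le\ C\Big(d+\frac{d^3\kappa}{J}\Big).$$

Its statistical consequence holds even when $k$ is drawn at random from a fixed grid.

**Theorem 4.11.** *There is a nonempty set $\mathcal K\subseteq\{1,\dots,n\}$, depending only on $n$ and $d$, such that for every distribution, transformation and head,*

$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\mathcal E_{n,k}\le C\left(n^{-1/8}+L_g\,n^{-1/(2d)}+\sqrt{\Big(d+\frac{d^5\kappa}{\ln n}\Big)\mathcal L_{g,X}(f)}\right).$$

**Proof of the main result.** The upper bound in Theorem 4.1 follows from Theorem 4.11. Lemmas 4.5 and 4.6 give the first term of the lower bound. Since $T\le3\ln n$, Lemmas 4.5 and 4.7 give the second term when $T\le\kappa/16$. Otherwise $\kappa/\ln n\le48$, and the second term is at most a constant times the first.

Part (a) of Corollary 4.3 follows, as $W\le1$. For part (b), let $d$ be large and $\varepsilon=d^{-3}$. If $\ln n\le\kappa/d^6$, then $W\ge c/d>d^{-2}$. If $\ln n\ge d^4\kappa$, then $W\le Cd^{-5/2}\le d^{-2}$. ∎

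**Discussion.** The proof of (1.1) in [15] verifies a probabilistic Lipschitz condition for two independent points, and then applies it to a point and one of its neighbors. Hubs make these two pairs behave very differently, and we do not use that step. For fixed $d$, the statement (1.1) remains valid by Stone's lemma.

## 5 Final Remarks

A polynomial gap remains: the coefficient of $\kappa_d/\ln n$ under the square root lies between $cd^{-2}$ and $Cd^5$. Our hard distributions depend on $n$, as they must because kNN is consistent in $\mathbb R^d$. They use many length scales, and the constant $c$ in Theorem 4.2 is very small. They limit what can be deduced from the loss and smoothness of a head, and are not meant as models of typical embeddings.

**Conclusion.** With tuning and enough data, the last term of (1.1) can be improved to order $\sqrt{d\,\mathcal L_{g,X}(f)}$, and no further. In the worst case, a guarantee with a polynomial coefficient first becomes available at sample size $\exp(\kappa_d^{1+o(1)})$.

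## A Proofs

### A.1 Hubs at Every Scale

We describe the constructions using atoms. Each atom is then spread uniformly over a tiny ball, or over a tiny disc in the proof of Theorem 4.2. This removes distance ties and preserves all the strict inequalities between distances that we use. We also use the fact that a binomial variable whose mean is at least an integer $k$ is at least $k$ with probability at least $1/2$ [9].

**Proof of Lemma 4.5.** Let $f=\mathrm{id}$ and $a=\frac12\min\{1,\varepsilon/\sqrt\delta\}$. Set $\eta=\frac12+a$ on clean points and $\eta=\frac12-a$ elsewhere. The head $g=\frac12-a+2ag_0$ is $10$-Lipschitz and differs from $\eta$ only on hubs, so its loss is at most $4a^2\delta\le\varepsilon^2$.

Condition on features for which the test point is outvoted at $k$, and write votes as $\pm1$. Match each clean neighbor with a distinct neighbor that is not clean. The total vote of a matched pair is symmetric about zero, and each unmatched vote is stochastically dominated by a fair sign. Hence kNN predicts $0$ with probability at least $1/2$. This prediction has excess risk $2a$, so $\mathcal E_{n,k}\ge pa$ for every $k$. ∎

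#### A common frame for large $k$

Fix unit vectors $u_1,\dots,u_\kappa$ with minimum pairwise distance $\Delta>1$, and a point $o$ of norm $3/4$. The next two configurations consist of:

- a *core* inside the ball $B(o,1/8)$;
- $M\le\kappa$ clean *satellite* atoms at $u_1/4,\dots,u_M/4$, each of mass $q$;
- an anchor atom at the origin carrying the remaining mass, which will be at least $3/4$.

We take $g_0(z)=\min\{1,\max\{0,10\|z\|-1\}\}$. We claim that

$$16nq\le k\le n\quad\Longrightarrow\quad\mathbb P(\text{outvoted at }k)\ge\tfrac38Mq.\tag{A.1}$$

Suppose that the test point lies in a satellite. Its neighbors come first from that satellite, and next from the anchor. By Markov's inequality, its satellite holds more than $k/2$ training points with probability at most $1/8$. Likewise, more than $n/2$ training points miss the anchor with probability at most $1/2$. If neither happens, at least $k/2$ of the $k$ nearest neighbors lie in the anchor. This proves (A.1).

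**Proof of Lemma 4.6.** Take $M=d+1$ and $q=1/(128(d+1))$. By (A.1), it remains to treat $k\le n/(8(d+1))$.

The core has mass $1/8$. A core point is

$$o+\frac{t\,w}{8\sqrt d},\qquad t=e^{-AU},$$

where $U$ is uniform on $[0,1]$ and, independently, $w$ is uniform on $\{e_1,\dots,e_d,\mathbf 1\}$. Here $\mathbf 1=e_1+\dots+e_d$. The point is a hub if $w=\mathbf 1$, and clean otherwise. The hub mass is less than $1/d$.

Call the sample *separated* if any two core points among the training and test points have $t$-values differing by a factor greater than $2d$. Choose $A$ so large that, given any test point, this has probability at least $3/4$.

With probability at least $1/24$, the test point is a clean core point with $U\le1/2$. Fix such a point, with direction $e_l$ and $t$-value $s$. Call a training point *visible* if it is in the core, has $t<s$, and has $w\in\{e_l,\mathbf 1\}$. Each training point is visible with probability at least $1/(8(d+1))$. With probability at least $1/4$, therefore, the sample is separated and at least $k$ points are visible.

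On this event, a visible point satisfies

$$s^2-\|se_l-tw\|^2=2st-t^2\|w\|^2\in[st,2st].$$

Every other core point has $\|se_l-tw\|>s$, because either $w\perp e_l$ or $t>2s$. Points outside the core are also farther than all visible points. Thus the $k$ nearest neighbors are the $k$ visible points with the largest $t$.

Condition further on core membership, all $t$-values, and the set of visible points. This determines the event above and the $k$ neighbors. Their directions remain independent fair choices between $e_l$ and $\mathbf 1$, so at least half are hubs with probability at least $1/2$. The test point is therefore outvoted with probability at least $1/192$. ∎

**Proof of Lemma 4.7.** Let $S=\lceil\log_2\kappa\rceil\le2d$. Take $M=\kappa$ and $q=1/(32S\kappa)$. By (A.1), it remains to treat $k\le n/(2S\kappa)$.

Embed the $\kappa$-ary tree of depth $T$ by placing the word $\omega_1\dots\omega_t$ at $\sum_{\ell\le t}\lambda^\ell u_{\omega_\ell}$. For $1\le t\le T$, a leaf is within $\lambda^t/(1-\lambda)$ of its ancestor of depth $t-1$. Any leaf that is not below its ancestor of depth $t$ is at distance at least $\lambda^t(\Delta-2\lambda/(1-\lambda))$ from it. Choose $\lambda>0$ so small that the second quantity exceeds the first and all nodes are distinct.

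For each $s\in\{1,\dots,S\}$ take a *family* of $2^s$ translates of this tree. Place all the trees at mutual distances exceeding their diameter, and scale the resulting forest into the core ball. Put

$$q_{s,t}=\frac{2^{-s}\kappa^{-t}}{16S}.$$

In family $s$, each leaf is a clean atom of mass $q_{s,T}$. Each node of depth $t-1$, for $1\le t\le T$, is a hub of mass $16q_{s,t}$. Then the clean mass below a node of depth $t$ is $q_{s,t}$, and each family has clean mass $1/(16S)$. The total hub mass is $T/\kappa\le1/16$, so the anchor has mass at least $3/4$.

The number $2Sk/n$ lies in $[\kappa^{-T-1},\kappa^{-1}]$. Since $2^S\ge\kappa$, there are $1\le s\le S$ and $1\le t\le T$ with $Sk/n\le2^{-s}\kappa^{-t}\le2Sk/n$. Equivalently,

$$k/16\le nq_{s,t}\le k/8.$$

Suppose that the test point is a leaf of family $s$. Its ancestor of depth $t-1$ holds at least $k$ training points with probability at least $1/2$. More than $k/2$ clean training points lie below its ancestor of depth $t$ with probability at most $1/4$. All other clean points are farther away than the former ancestor. Hence the test point is outvoted with conditional probability at least $1/4$, and with overall probability at least $1/(64S)$. ∎

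**Proof of Theorem 4.2.** *The embedding.* Set $\lambda=0.9$ and $p=44$, so that $\lambda^p<0.01$. In the hyperplane $z_d=0$ choose $p$ mutually orthogonal subspaces of dimension $\lfloor(d-1)/p\rfloor$, indexed by residues modulo $p$.

Since $1.4<\sqrt2$, a spherical cap of chordal radius $1.4$ has exponentially small measure. For large $d$, greedy packing therefore gives $b^p$ unit vectors in each subspace with pairwise distances at least $1.4$, where $b\ge e^{c_1d}$ is an integer and $c_1>0$ is absolute. Denote the vectors in subspace $i$ by $v^{(i)}_w$, with $w\in\{1,\dots,b\}^p$. For a word $\omega$ of length $t$ over $\{1,\dots,b\}$, put

$$z(\omega)=\sum_{\ell=1}^t\lambda^\ell\,v^{(\ell\bmod p)}_{(\omega_{\ell-p+1},\dots,\omega_\ell)},$$

with the convention $\omega_\ell=1$ for $\ell\le0$. Let $T=\lceil\log_bn\rceil$ and $Q^2=\sum_{\ell=1}^p\lambda^{2\ell}$. Call the words of length $T+p+2$ *leaves*.

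Consider a leaf and its prefix of length $t$. For $t<\ell\le t+p$, their difference has a component of norm at most $\lambda^\ell/(1-\lambda^p)$ in subspace $\ell\bmod p$. Their distance is thus at most

$$1.02\,\lambda^tQ.\tag{A.2}$$

Next consider two leaves whose longest common prefix has length $t\le T+2$. For $t<\ell\le t+p$, their windows ending at $\ell$ differ, since these windows include position $t+1$. The component of their difference in subspace $\ell\bmod p$ has norm at least $\lambda^\ell(1.4-2\lambda^p/(1-\lambda^p))$. Their distance is thus at least

$$1.37\,\lambda^tQ.\tag{A.3}$$

*The distribution.* The leaves share mass $1/5$ equally and have label $1$. Each word of length $t\in\{1,\dots,T\}$ is a hub of mass $b^{-t-1}$ with label $0$. Taking $c=c_1/3$, the hub mass is $T/b\le e^{-cd}\le1/20$ for large $d$. The remaining mass, at least $3/4$, forms an anchor at $0.4Qe_d$ with label $0$. All atoms are spread parallel to the hyperplane $z_d=0$.

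After scaling by $1/(2Q)$, the distribution lies in the unit ball. The head $g(z)=1-5z_d$ equals the label except on hubs, where it equals $1$. This proves properties 1 and 2. We continue in the unscaled coordinates.

*The votes.* Fix a test leaf $x$, and put $\rho_t=1.1\lambda^tQ$ for $0\le t\le T$. By (A.2), the ball $B(x,\rho_t)$ contains the hub at the length-$t$ prefix of $x$ when $t\ge1$. It contains the anchor when $t=0$, because $1.02^2+0.4^2<1.1^2$. By (A.3) and $1.37\lambda^2>1.1$, every leaf in this ball shares its first $t+3$ letters with $x$.

Let $H_t$ count the training points at that hub, and let $V_t$ count the training leaves that share their first $t$ letters with $x$. Then $h_t:=\mathbb EH_t=nb^{-t-1}$ and $\mathbb EV_{t+2}=h_t/(5b)$. Moreover, $\operatorname{Var}(H_t-V_{t+2})\le1.2h_t$. Markov's and Chebyshev's inequalities give

$$\mathbb P(V_{t+2}>H_t)\le\min\{h_t/b,\ 2/h_t\}.$$

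The $h_t$ form a geometric sequence, so splitting at $h_t=\sqrt b$ bounds the sum over $t$ by $C/\sqrt b$. Also $\mathbb P(V_{T+3}>0)\le b^{-3}$. Consequently, with probability at least $1/2-C/\sqrt b$, all of the following hold:

- $V_{T+3}=0$;
- $V_{t+2}\le H_t$ for $1\le t\le T$;
- the anchor holds at least $n/2$ training points.

On this event, at most half of the training points in any ball $B(x,r)$ have label $1$. The first item covers $r\le\rho_T$, the second covers $\rho_t\le r\le\rho_{t-1}$, and the third covers $r\ge\rho_0$. So every partial sum of the $\pm1$ votes, taken in order of distance, is nonpositive. By summation by parts, the same holds for every sum with nonnegative nonincreasing weights. All these rules predict $0$, whereas $x$ has label $1$. The overall probability is at least $\frac15(\frac12-C/\sqrt b)\ge\frac1{12}$. ∎

### A.2 Stone's Lemma on Average over $k$

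We begin with standard covering facts (compare [1, 10]).

**Lemma A.1.**

*(a) Every finite family of closed balls has a subfamily that covers all the centers and covers no point more than $\kappa$ times.*

*(b) Every point of $\mathbb R^d$ lies in at most $\kappa m_j$ balls of level $j$.*

*(c) If $B$ is a ball of radius $r$ and $A\ge1$, then at most $(5A)^d\kappa m_j$ balls of level $j$ and radius at least $r/A$ meet $B$.*

**Proof.** For (a), go through the balls by decreasing radius, keeping each one whose center is not yet covered. The distance between two kept centers exceeds both radii. They therefore subtend an angle greater than $60^\circ$ at any common point of the two balls, and so at most $\kappa$ kept balls share a point.

For (b), apply (a) to the balls containing the given point. At most $\kappa$ are kept, and each covers at most $m_j$ centers.

For (c), each ball in question contains a ball of radius $r/A$ that meets $B$. It thus contains a point of a fixed $(r/A)$-net of the concentric double of $B$. There is such a net with at most $(1+4A)^d\le(5A)^d$ points, and (b) applies to each. ∎

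#### Stalled balls

**Proof of Lemma 4.8.** Fix $y\in P$, and let $Z$ be the set of $x\ne y$ for which $B_j(x)$ is stalled and contains $y$. Every $x\in Z$ has $r_{j-1}(x)>\|x-y\|/2$. For any $\rho>0$, Lemma A.1(c) at level $j-1$, with $B=B(y,\rho)$ and $A=2d$, gives

$$\#\{x\in Z:\rho/d\le\|x-y\|\le\rho\}\le(10d)^d\kappa\,m_{j-1}\le m_j.\tag{A.4}$$

Put $u_x=(x-y)/\|x-y\|$ and $\alpha=1/(2d)$. Repeatedly select the remaining $x\in Z$ farthest from $y$, and delete all remaining $x'$ with $\langle u_x,u_{x'}\rangle\ge\alpha$, including $x$ itself.

Each round deletes at most $2m_j$ points. To see this, write $\rho=\|x-y\|$ and $t=\|x'-y\|$. At most $m_j$ deleted points have $t\ge\rho/d$, by (A.4). The others satisfy $\|x-x'\|^2\le\rho^2+t^2-\rho t/d<\rho^2$, so they lie in $B_j(x)$.

We bound the number $s$ of rounds by the polynomial method [5]. The Gram matrix $(\gamma_{ab})$ of the selected directions is positive semidefinite, with trace $s$, rank at most $d$, and off-diagonal entries in $[-1,\alpha]$. Hence

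$$2s\ \ge\ \sum_{a,b}(\gamma_{ab}+1)(\gamma_{ab}-\alpha)\ =\ \sum_{a,b}\gamma_{ab}^2+(1-\alpha)\sum_{a,b}\gamma_{ab}-\alpha s^2\ \ge\ \frac{s^2}{2d}.$$

So $s\le4d$ and $|Z|+1\le8dm_j+1\le9dm_j$. ∎

#### Growing balls

A *sphere of dimension $s$* is a round sphere of positive radius in an affine subspace of dimension $s+1$. A ball $B(x,r)$ *crosses* a set $V$ if $V$ has a point within $r/2$ of $x$ and a point at distance at least $2r$ from $x$. In particular, every ball crosses $\mathbb R^d$.

**Lemma A.2.** *Let $V$ be a sphere and $B=B(x,r)$. Suppose that a point $y$ is within distance $t\le r/8$ of both $V$ and $\partial B$. Let $a$ and $b$ be the least and greatest distances from $x$ to $V$.*

*(a) If $B$ crosses $V$, then $\dim V\ge1$, and $V\cap\partial B$ is a sphere of dimension $\dim V-1$ within distance $6t$ of $y$.*

*(b) Otherwise, $r\in[4a/5,\,2a)\cup(b/2,\,4b/3]$.*

**Proof.** Choose $v\in V$ with $\|v-y\|\le t$. Then $\|x-v\|$ is within $2t$ of $r$, so it lies in $[3r/4,5r/4]$. Thus $a\le5r/4$ and $b\ge3r/4$, which proves (b).

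In case (a) we have $a\le r/2$ and $b\ge2r$. The sphere $V$ then has at least three points, so $\dim V\ge1$. On $V$, the squared distance to $x$ agrees with a nonconstant affine function. Its level set at $r^2\in(a^2,b^2)$ is therefore a sphere of one dimension less. Its extrema are antipodal, so the radius $R$ of $V$ satisfies $2R\le a+b\le5b/4$.

Follow the great semicircle from the minimum through $v$ to the maximum. At angle $\phi$, the distance $\rho$ to $x$ satisfies $\rho^2=a^2+(b^2-a^2)\sin^2(\phi/2)$. While $\rho\in[3r/4,5r/4]$, its derivative with respect to arc length is

$$\frac{\sqrt{(\rho^2-a^2)(b^2-\rho^2)}}{2R\rho}\ \ge\ \frac45\sqrt{1-\frac49}\sqrt{1-\frac{25}{64}}\ >\ \frac25 .$$

So an arc of length at most $5t$ leads from $v$ to $V\cap\partial B$. ∎

**Proof of Lemma 4.9.** We say that an $i$-pair $e=(y,z)$ is *located* at $y$, and put $\tau_e=r_i(z)$. There are $Nm_i$ pairs. By Lemma A.1(b), at most $\kappa m_i$ of them are located at any one point.

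Let $\mathcal B$ be the family of growing balls of levels above $i$. A ball $B\in\mathcal B$ of level $j$ has *weight* $w(B)=1/m_j$. A *cut* is a couple $(B,e)$ such that $B$ cuts $e$, and it has weight $w(B)$. We must bound the total weight of all cuts. Note that the cuts made by one ball weigh at most $\kappa m_i$ in total, and that $\operatorname{dist}(y,\partial B)\le\tau_e$ for every cut.

*Step 1: long cuts.* A cut by a ball $B$ of radius $r$ is *long* if $\tau_e>r/\Lambda$, and *short* otherwise. In a long cut, $B_i(z)$ meets $B$ and has radius greater than $r/\Lambda$. For a given $B$, Lemma A.1(c) leaves at most $K\kappa m_i$ choices of $z$, each with at most $m_i$ choices of $y$. The long cuts therefore weigh at most

$$\sum_{j>i}\frac{NK\kappa m_i^2}{m_j}\le2\kappa Nm_i.$$

*Step 2: crossing cuts.* We classify short cuts by a random process. Each pair carries a list $\sigma$ of balls, initially empty. Let $V_\sigma$ be the intersection of their boundaries, with $V_\emptyset=\mathbb R^d$. Process the balls of $\mathcal B$ in a fixed order of nonincreasing level. At the turn of $B$:

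1. Declare a short cut $(B,e)$ *crossing* if $B$ crosses $V_\sigma$, where $\sigma$ is the current list of $e$.
2. *Mark* $B$ with probability $w(B)$, independently of the past.
3. If $B$ is marked, append it to the list of every $e$ for which $(B,e)$ is crossing.

We claim that if $e=(y,z)$ has a list $\sigma$ of length $s\ge1$, then $s\le d$ and $V_\sigma$ is a sphere of dimension $d-s$ within $6^s\tau_e$ of $y$. This is clear for $s=1$. The induction step is Lemma A.2(a) with $t=6^s\tau_e$. That lemma applies to every short cut of a pair with a nonempty list, because $6^d\tau_e\le r/8$.

Whether a cut by $B$ is crossing is decided before $B$ is marked. The expected weight of the crossing cuts therefore equals the expected total length of the final lists, which is at most $dNm_i$.

*Step 3: congested balls.* Let $M_B$ count the marked balls that meet $B$ and whose level is at least that of $B$. For $j\le j'$, apply Lemma A.1(c) with $A=1$ to the smaller ball in each intersecting couple. This shows that there are at most $2\cdot5^d\kappa Nm_{j'}$ intersecting couples of levels $j$ and $j'$. Hence

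$$\sum_{B\in\mathcal B}\mathbb EM_B\le NM,\qquad\text{where }M:=2\cdot5^d\kappa J^2 .$$

Call $B$ *congested* if $M_B\ge M$. By Markov's inequality, the expected number of congested balls is at most $N$. Their cuts have expected weight at most $\kappa Nm_i$.

Every ball in the list of a pair contains the location of that pair. So at the turn of $B$, the lists of the pairs located in $B$ consist of balls counted by $M_B$. If $B$ is not congested, there are at most $(M_B+1)^d\le M^d$ distinct such lists.

*Step 4: the remaining cuts.* Fix an outcome of the process. Let $G_\sigma$ be the set of pairs whose list equals $\sigma$ at some time, so that

$$\sum_\sigma|G_\sigma|\le(d+1)Nm_i.\tag{A.5}$$

Put $\varphi_\sigma(B)=w(B)\,\#\{e\in G_\sigma\text{ located in }B\}$, which is at most $\kappa m_i$. Call $(\sigma,B)$ *active* if $B$ is not congested and makes a short, non-crossing cut of a pair whose current list is $\sigma$. The remaining cuts weigh at most the sum of $\varphi_\sigma(B)$ over all active $(\sigma,B)$.

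Set $\theta=m_i/(JM^d)$. By Step 3 there are at most $NJM^d$ active couples, so those with $\varphi_\sigma(B)<\theta$ contribute at most $Nm_i$.

For the others, fix $\sigma$, which is necessarily nonempty, and a center $x$. By Lemma A.2(b), the radii of the balls $B_j(x)$ active with $\sigma$ lie in two fixed intervals, each with endpoint ratio less than $4$. The radii of distinct growing balls centered at $x$ differ by a factor of at least $2$. Hence at most four balls centered at $x$ are active with $\sigma$.

Let $\Phi_\sigma(x)$ be the largest value of $\varphi_\sigma$ on these balls, or $0$ if there are none. For $t>0$, choose a maximizing ball for each $x$ with $\Phi_\sigma(x)\ge t$, and apply Lemma A.1(a). Each kept ball $B$ covers at most $1/w(B)\le\#\{e\in G_\sigma\text{ located in }B\}/t$ centers. Therefore

$$\#\{x:\Phi_\sigma(x)\ge t\}\le\kappa|G_\sigma|/t .$$

Using this at $t=\theta$ and integrating it from $\theta$ to $\kappa m_i$ gives

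$$\sum_{x:\ \Phi_\sigma(x)\ge\theta}\Phi_\sigma(x)\ \le\ \kappa|G_\sigma|\big(1+\ln(\kappa JM^d)\big)\ \le\ Cd\,(d+\ln J)\,\kappa|G_\sigma|.$$

Multiplying by four and summing with (A.5), we find that these couples contribute at most $Cd^2\kappa(d+\ln J)Nm_i$.

In each outcome, every cut is counted in at least one of the four steps. The total weight of the cuts is deterministic, so taking expectations proves the lemma. ∎

#### From in-degrees to risk

**Proof of Theorem 4.10.** Write $I_j=S_j+D_j$, where $S_j$ counts stalled balls and $D_j$ counts growing ones. Both have mean at most $1$. Lemmas 4.8 and A.1(b) give $S_j\le9d$ and $D_j\le\kappa$, so $\|S_j\|_2^2\le9d$ and $\|D_j\|_2^2\le\kappa$. For $i<j$,

$$\langle D_i,D_j\rangle\le\langle I_i,D_j\rangle=\frac1{Nm_i}\sum_{i\text{-pairs }(y,z)}D_j(y).$$

Moreover,

$$D_j(y)\le D_j(z)+\frac1{m_j}\#\{\text{growing balls of level }j\text{ that cut }(y,z)\}.$$

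Each $z$ is the second entry of exactly $m_i$ pairs, so the terms $D_j(z)$ contribute at most $1$. By Lemma 4.9, $\sum_{j>i}\langle D_i,D_j\rangle\le J+Cd^2\kappa(d+\ln J)$. Expanding the square gives

$$\Big\|\frac1J\sum_{j=1}^JD_j\Big\|_2^2\le2+\frac{Cd^2\kappa(d+\ln J)}J\le C\Big(1+\frac{d^3\kappa}J\Big),$$

where the last step uses $\ln J\le\ln(d^2\kappa)+J/(d^2\kappa)$. The triangle inequality completes the proof. ∎

**Proof of Theorem 4.11.** Let $X_0$ be the test point, $P=\{f(X_0),\dots,f(X_n)\}$ and $N=n+1$. Take

$$m_0=\lceil n^{1/4}\rceil,\qquad J=\Big\lfloor\frac{\ln n}{4\ln K}\Big\rfloor,\qquad k_j=m_j-1.$$

Then $k_j\ge n^{1/4}/2$ and $m_j\le2\sqrt n\le N$ for all $0\le j\le J$. Define $h$ on $P$ by $h(f(X_l))=|g(f(X_l))-\eta(X_l)|$. Writing $\varepsilon^2=\mathcal L_{g,X}(f)$, we have $\mathbb E\|h\|_2\le\varepsilon$.

Let $\hat\eta$ be the average label of the $k_j$ nearest neighbors of $f(X_0)$. The plug-in inequality [6, Chapter 1] states that $\mathcal E_{n,k_j}\le2\,\mathbb E|\hat\eta-\eta(X_0)|$. For each neighbor $X_l$, we pass from $Y_l$ to $\eta(X_0)$ through $\eta(X_l)$, $g(f(X_l))$ and $g(f(X_0))$. Conditional independence of the labels and exchangeability of the $N$ points give

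$$\mathbb E|\hat\eta-\eta(X_0)|\le\frac1{2\sqrt{k_j}}+\frac{m_j}{k_j}\,\mathbb E\langle h,I_j\rangle+L_g\,\mathbb E\|r_j\|_1+\varepsilon.\tag{A.6}$$

For $0<t\le2$, apply Lemma A.1(c) to $B(0,2)$ with $A=2/t$. It shows that at most $(30/t)^dm_j$ points have $r_j\ge t$. Since $d\ge2$, integration yields

$$\|r_j\|_1\le60\,(m_j/N)^{1/d}\le Cn^{-1/(2d)}.$$

It remains to bound the second term of (A.6), in which $m_j/k_j\le2$.

If $J\ge1$, take $\mathcal K=\{k_1,\dots,k_J\}$. Since $\ln K\le Cd^2$, we have $J\ge c\ln n/d^2$. The Cauchy–Schwarz inequality and Theorem 4.10 give

$$\frac1J\sum_{j=1}^J\mathbb E\langle h,I_j\rangle\le C\varepsilon\sqrt{d+\frac{d^5\kappa}{\ln n}}.$$

If $J=0$, take $\mathcal K=\{k_0\}$. Then $\ln n\le Cd^2$, so Lemma A.1(b) gives $\|I_0\|_2^2\le\kappa\le Cd^2\kappa/\ln n$, and the same bound holds for $\mathbb E\langle h,I_0\rangle$.

In both cases, averaging (A.6) over $\mathcal K$ proves the theorem. ∎
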